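# Sharp limits on the robustness of deep classifiers to adversarial perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawzi, Fawzi and Frossard bounded the adversarial robustness of linear and quadratic classifiers by a measure of *distinguishability* between the classes, and asked for a bound for neural networks in terms of their depth. This paper gives such a bound and shows that it is sharp. Consider $n$ random points on the unit sphere of $\mathbb R^d$, with balanced labels. Up to logarithmic factors, the largest radius at which a ReLU network with $p$ parameters and $L$ layers can classify all of them robustly is
$$\min\Big(1,\sqrt{pL/(nd)}\Big),$$
provided that $3\le L\le\sqrt n$ and that $d$ and $pL/n$ are at least polylogarithmic. The upper bound holds at every depth. It extends to classifiers with nonzero risk, and to mixtures of concentrated distributions, where it involves a distinguishability measure. Earlier "laws of robustness" for networks with real weights concern the Lipschitz constant, and require either bounded weights or a single hidden layer. Our bound concerns the distance to the decision boundary itself and allows arbitrary weights. The same method gives the Lipschitz law for ReLU networks of any depth. We also obtain bounds for polynomial classifiers of any degree, without conditions on their coefficients.

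## 1 Introduction

A network that classifies its data accurately can often be fooled by very small perturbations of that data (Szegedy et al., 2014). Fawzi, Fawzi and Frossard (2015) attributed this to classifiers that are not flexible enough for their task. They proved a general upper bound on the robustness under an assumption, called (A), which bounds the distance from $x$ to the decision boundary by $\tau|f(x)|^\gamma$. They computed $(\tau,\gamma)$ for linear classifiers and for quadratic forms, and left deep networks as an open problem. How robust can a network of a given size be? Can very large or very precise weights make up for a small size? What does depth contribute?

We answer these questions for ReLU networks on high-dimensional random data. We first prove a general upper bound in which (A) is replaced by an assumption on the decision regions alone. We then verify this assumption for all networks with $p$ parameters and $L$ layers, whatever their wiring and weights. This is the main step. On the sphere, when $pL\ge n$, it shows that every accurate network has a class whose average distance to the boundary is at most about $\sqrt{pL/(nd)}$. We next construct networks that attain this radius at every datapoint. Robustness is therefore governed by the *product* of size and depth.

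The closest works concern the law of robustness conjectured by Bubeck, Li and Nagaraj (2021). Bubeck and Sellke (2021) proved that a network with polynomially bounded weights that fits noisy labels has Lipschitz constant at least about $\sqrt{nd/(pL)}$. They also showed, with a three-layer example, that some bound on the weights is needed at their level of generality. Shmalo (2026) removed that bound for piecewise linear networks with one hidden layer. A large Lipschitz constant, however, does not imply that any datapoint is close to the boundary. Von Berg et al. (2026) bound the expected distance to the boundary for *finite* families of classifiers. For infinite families, they return to bounded parameters and to a score margin divided by the Lipschitz constant.

Work on robust memorization does treat the distance to the boundary with arbitrary weights, for worst-case datasets. The VC dimension must be of order at least $nd$ when the radius is very close to half the distance between the classes (Gao et al., 2019; Kim, Moon and Yun, 2025). When the radius is a fraction $\eta\le1/2$ of that value, Kim, Moon and Yun prove that $\Omega(\eta^2d\min(n,d)+d+\sqrt n)$ parameters are needed in a fully connected network. Our results give $pL\gtrsim\eta^2nd$, up to a logarithm, for all $\eta\gtrsim d^{-1/2}$ and already for random datasets.

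A separate line of work uses concentration of measure to show that *fresh* samples lie close to the boundary of any classifier (Gilmer et al., 2018; Fawzi, Fawzi and Fawzi, 2018). Those results do not apply to the points on which the classifier was chosen. On these points a sufficiently flexible classifier is robust, and the question is how much flexibility it needs.

Sections 2 and 3 present the setting and a running example. Section 4 gives the general bound, which is applied to ReLU networks in Section 5 and to polynomial classifiers in Section 6. The longer proofs are in the appendix.

## 2 Problem setting

Throughout, $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

A probability measure $\nu$ on $\mathbb R^d$ is *$\sigma$-concentrated* if every 1-Lipschitz function $g$ satisfies
$$\nu\big(|g-\mathbb E_\nu g|\ge t\big)\le2e^{-t^2/(2\sigma^2)}\qquad\text{for all }t\ge0.$$
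Examples are Gaussians with covariance at most $\sigma^2I$, and the uniform measure on the unit sphere with $\sigma=2/\sqrt d$ for $d\ge3$ (Ledoux, 2001).

The data come from $k$ such measures $\nu_1,\dots,\nu_k$, called *clusters*. Each gives mass at least $1/2$ to the ball $\mathcal B=\{x:\|x\|_2\le M\}$. The datapoints $x_i\sim\nu_{j(i)}$, $1\le i\le n$, are independent. The assignment $j(\cdot)$ is fixed, which covers samples from a mixture by conditioning. The labels $y_i\in\{-1,1\}$ are arbitrary. We measure the *distinguishability* of the classes by
$$D=\frac1n\sum_{j=1}^k\Big|\sum_{i:\,j(i)=j}y_i\Big|\in[0,1].$$
Thus $D=1$ when the cluster determines the label, and $D=0$ when every cluster is evenly split.

For a continuous classifier $f:\mathbb R^d\to\mathbb R$, let $S_+(f)=\{f\ge0\}$ and $S_-(f)=\{f\le0\}$. We use the definitions of Fawzi et al. (2015), applied to the empirical distribution. The risk $R(f)$ is the fraction of misclassified datapoints, and
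$$\Delta_{\rm adv}(x;f)=\inf\{\|\xi\|_2: f(x)f(x+\xi)\le0\}.$$
We also write $\Delta_i(f)=\operatorname{dist}(x_i,S_{-y_i}(f))$. This equals $\Delta_{\rm adv}(x_i;f)$ if $x_i$ is correctly classified, and $0$ otherwise. Table 1 lists the resulting measures of robustness.

| Quantity | Definition |
|---|---|
| Average robustness $\rho_{\rm adv}(f)$ | mean of $\Delta_{\rm adv}(x_i;f)$ over all datapoints |
| Class robustness $\rho_\pm(f)$ | mean of $\Delta_{\rm adv}(x_i;f)$ over class $\pm1$ |
| Minimal robustness $\rho_{\min}(f)$ | $\min_i\Delta_i(f)$ |
| Robust risk $R_\eta(f)$ | fraction of datapoints with $\Delta_i(f)\le\eta$ |

*Table 1: Measures of robustness.*

A *ReLU network* consists of units arranged in layers. Each unit computes an affine function of some input coordinates and of the outputs of some units in earlier layers. It then applies $t\mapsto t_+=\max(t,0)$, except for the single unit of the last layer, which returns $f(x)$. We denote by $\mathcal F_{p,L}$ the family of all networks with at most $L$ layers and at most $p$ parameters, counting one weight per connection and one bias per unit. The parameters are arbitrary real numbers.

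## 3 Running example

Let $x_1,\dots,x_n$ be uniform on the unit sphere, with $d\ge C\ln n$, and let each class contain $n/2$ points. Here $k=1$, $M=1$, $\sigma=2/\sqrt d$ and $D=0$. With high probability all pairwise distances exceed $1$, so the nearest neighbor rule has minimal robustness at least $1/2$. Any stronger limit on the robustness must come from the family of classifiers.

Appendix B describes a network $f_{\rm pocket}$ with four layers and $O(n+d)$ parameters. It encodes the $d$ signs of its input as one integer, and compares this integer with those of the points of class $-1$. With high probability,
$$R(f_{\rm pocket})=0,\qquad\rho_+(f_{\rm pocket})\ge1/4,\qquad\rho_-(f_{\rm pocket})\le2/\sqrt d.$$
This example shows what a bound for deep networks has to take into account.

- **The average over both classes can hide the instability.** Although $f_{\rm pocket}$ is small, $\rho_{\rm adv}(f_{\rm pocket})\ge1/8$. A bound must therefore concern the less robust class, or the robust risk.
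- **The parameters cannot simply be rounded.** A single bias of $f_{\rm pocket}$ stores $d$ bits, all of which affect the decision regions. Charging $d$ bits per parameter would cancel the factor $d$ in the bound we are seeking.

## 4 Upper limit on the adversarial robustness

We do not try to describe a decision region completely. To find adversarial examples, it is enough to know a large set that lies entirely inside it.

**Assumption (B).** For the family $\mathcal F$, there is a collection of at most $e^H$ pairs $(A_+,A_-)$ of subsets of $\mathbb R^d$, not depending on the datapoints, such that:

1. every $f\in\mathcal F$ has a pair with $A_+\subseteq S_+(f)$ and $A_-\subseteq S_-(f)$;
2. for every pair and every cluster $j$, some sign $s$ satisfies $\nu_j\big(\operatorname{dist}(x,A_s)\le\sigma\big)\ge1/8$.

Unlike (A), this assumption does not involve the magnitude of $f$. The parameter $H$ measures the flexibility of the family.

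**Lemma 4.1.** *Let $\mathcal F$ satisfy (B), and set $r=\sigma\sqrt{48+8H/n}$. With probability at least $1-e^{-n}$, for all labels and all $f\in\mathcal F$, there is a set $J$ of at least $(1-D)n/2$ indices such that*
$$\frac1n\sum_{i\in J}\Delta_i(f)^2\le r^2.$$
*When $k=1$, the set $J$ can be taken to be one of the two classes.*

The proof is in Appendix A.1. It applies the concentration and union bound argument of Bubeck and Sellke (2021) to the functions $\operatorname{dist}(\cdot,A_\pm)$. Distance functions are used in a similar way for finite families by von Berg et al. (2026). The difficulty lies in verifying (B) for an infinite family.

## 5 Adversarial robustness of ReLU networks

### 5.1 Upper bound

We first show that the decision regions of ReLU networks can be approximated from inside by a small collection of sets.

**Lemma 5.1.** *Let $B\ge1$ be an integer, let $\lambda$ be any probability measure on $G=\{-B,\dots,B\}^d$, and let $0<\varepsilon\le1/2$. There is a collection $\mathcal A$ of subsets of $G$ with*
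$$\ln|\mathcal A|\le Cp\big(L\ln(2p)+\ln(d/\varepsilon)+\ln\ln(3B)\big)$$
*such that every $f\in\mathcal F_{p,L}$ has a set $A\in\mathcal A$ with $A\subseteq S_+(f)$ and $\lambda(S_+(f)\setminus A)\le\varepsilon$.*

The proof is in Appendix A.2. This is a bound on *bracketing numbers*. Such bounds are known for halfspaces (Braverman et al., 2021) and for networks with threshold activations (Montasser, 2026). They do not follow from a bound on the VC dimension, because the inclusion $A\subseteq S_+(f)$ must be exact. We need exactness because the adversary moves to the nearest point of $A$, which is not a typical point.

We can now state the main result.

**Theorem 5.2.** *Set*
$$r=C\sigma\sqrt{1+\frac{pL\Lambda}{n}},\qquad\Lambda=\ln\big(2pdk(1+M/\sigma)\big).$$
*With probability at least $1-e^{-n}$, for all labels, all $f\in\mathcal F_{p,L}$ and all $\eta>0$,*
$$R_\eta(f)\ge\frac{1-D}{2}-\frac{r^2}{\eta^2},\qquad\text{and, if }D<1,\qquad\rho_{\min}(f)\le r\sqrt{\frac{2}{1-D}}.\tag{1}$$
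*Suppose moreover that $k=1$, that the classes have equal size, that the datapoints lie in $\mathcal B$, and that $f$ vanishes somewhere in $\mathcal B$. Then, on the same event,*
$$\min\big(\rho_+(f),\rho_-(f)\big)\le\sqrt2\,r+4MR(f).\tag{2}$$

*Proof.* Round each coordinate toward zero to a multiple of $\sigma/\sqrt d$. This moves a point by at most $\sigma$. Let $\lambda_j$ be the law of the rounded point when $x\sim\nu_j$ is conditioned to lie in $\mathcal B$, and let $\lambda=\frac1k\sum_j\lambda_j$. The family $\mathcal F_{p,L}$ is invariant under rescaling of the input, so Lemma 5.1 applies to $\lambda$, with $B=\lceil M\sqrt d/\sigma\rceil$ and $\varepsilon=1/(4k)$.

To each $f$, associate the sets $A_+$ and $A_-$ that the lemma gives for $f$ and $-f$. For each $j$, some sign $s$ has $\lambda_j(S_s(f))\ge1/2$. Then $\lambda_j(A_s)\ge1/2-k\varepsilon=1/4$, and so $\nu_j(\operatorname{dist}(x,A_s)\le\sigma)\ge1/8$. Hence (B) holds with $H=2\ln|\mathcal A|\le CpL\Lambda$.

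Let $J$ be the set given by Lemma 4.1.

- At most $nr^2/\eta^2$ indices of $J$ have $\Delta_i(f)>\eta$, and $|J|\rho_{\min}(f)^2\le nr^2$. This gives (1).
- Under the additional hypotheses, $J$ is a class of size $n/2$. By the Cauchy–Schwarz inequality, the mean of $\Delta_i(f)$ over $J$ is at most $\sqrt2\,r$. We have $\Delta_{\rm adv}(x_i;f)=\Delta_i(f)$ except on at most $nR(f)$ points, where $\Delta_{\rm adv}(x_i;f)\le2M$. This gives (2). ∎

The quantity $(1-D)/2$ is the risk of the best rule that gives one label to each cluster. A network can reach a much smaller risk by fitting individual datapoints. Inequality (1) says that almost all of this gain disappears under perturbations of norm much larger than $r$, however the network was trained.

### 5.2 Networks that attain the bound

The dependence of Theorem 5.2 on size and depth cannot be improved beyond logarithmic factors.

**Theorem 5.3.** *Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere, and let $b=\lceil3\log_2(nd)\rceil$. Assume that $d\ge b^2$, $3\le L\le\sqrt n$ and $pL\ge Cnb^3$. With probability at least $1-1/n$, for all labels there is $f\in\mathcal F_{p,L}$ with*
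$$\rho_{\min}(f)\ge\frac{c}{b^2}\min\Big(1,\sqrt{\frac{pL}{nd}}\Big).$$

The proof is in Appendix A.3. The network memorizes the dataset separately on many disjoint blocks of coordinates, and takes a majority vote. Depth makes each copy cheaper, through the bit extraction technique (Bartlett et al., 2019; Vardi, Yehudai and Shamir, 2022). To change the vote, a perturbation must corrupt a constant fraction of the blocks.

### 5.3 Illustration on the running example

In the running example, when $pL\ge n$, we have $r\le C\sqrt{pL\ln(2pd)/(nd)}$. Also, $\rho_{\min}(f)\le1$ for every classifier, since the sphere has diameter $2$. Under the assumptions of Theorem 5.3, the two theorems therefore give, with high probability,
$$\frac{c}{b^2}\min\Big(1,\sqrt{\frac{pL}{nd}}\Big)\ \le\ \sup_{f\in\mathcal F_{p,L}}\rho_{\min}(f)\ \le\ C\sqrt b\,\min\Big(1,\sqrt{\frac{pL}{nd}}\Big).\tag{3}$$
For any $p$ and $L$, inequality (1) shows that minimal robustness $\eta\ge C/\sqrt d$ requires $pL\ln(2pd)\ge c\eta^2nd$. A network has at most $p$ nonempty layers, so it requires $p\ge c\eta\sqrt{nd/\ln(nd)}$ even when the depth is unrestricted.

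Lemma 5.1 also controls the Lipschitz constant $\operatorname{Lip}(f)$ of the restriction of $f$ to the sphere.

**Corollary 5.4.** *In the running example, let $r$ be as in Theorem 5.2. With probability at least $1-e^{-n}$, every $f\in\mathcal F_{p,L}$ satisfies*
$$\min_{t\in\mathbb R}\frac1n\sum_{i=1}^n(f(x_i)-t)^2\le2r^2\operatorname{Lip}(f)^2.$$

The proof is in Appendix A.4. If $f$ fits the labels with mean squared error at most $1-\varepsilon$, the triangle inequality shows that the left side is at least $(1-\sqrt{1-\varepsilon})^2\ge\varepsilon^2/4$. For $pL\ge n$, we obtain
$$\operatorname{Lip}(f)\ge c\,\varepsilon\sqrt{\frac{nd}{pL\ln(2pd)}}.$$
For $L=2$, this is the rate proved by Shmalo (2026). For $L\ge3$, it shows that the weight bound of Bubeck and Sellke is unnecessary for ReLU networks.

## 6 Adversarial robustness of polynomial classifiers

### 6.1 Upper bounds

The quadratic bound of Fawzi et al. (2015) applies to forms $x^TAx$ whose extreme eigenvalues have magnitudes within a factor $K$ of each other. We give two bounds that hold for all polynomials.

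**Corollary 6.1.** *Theorem 5.2 holds for the family of polynomials of degree at most $m$, with $L=1$ and $p=\binom{d+m}{m}$.*

*Proof.* The nonconstant monomials map $G$ into $\{-B^m,\dots,B^m\}^{p-1}$, and a polynomial is a one-layer network in these variables. Apply Lemma 5.1 to the image of $\lambda$, and take preimages of the resulting sets. Since $m\le p$, the proof of Theorem 5.2 gives (B) with $H\le Cp\Lambda$, and the rest is unchanged. ∎

Here the halfspace bound of Braverman et al. (2021) could be used in place of Lemma 5.1.

The second bound needs no randomness. Let $(x,y)$ have any distribution on $\mathcal B\times\{-1,1\}$, and let $R_\eta(f)=\mathbb P(\operatorname{dist}(x,S_{-y}(f))\le\eta)$. Define
$$D_m=\sup\big\{\mathbb E[y\,g(x)]:\ \deg g\le m,\ |g|\le1\text{ on }\mathcal B\big\}.$$
This distinguishability measure depends only on the differences between the weighted moments of the two classes, up to order $m$.

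**Theorem 6.2.** *For every polynomial $f$ of degree at most $m$, where $m\ge1$, and every $0<\eta<2M$,*
$$\eta\le8M\Big(\frac{D_m}{2}+R_\eta(f)\Big)^{1/m}.$$

*Proof.* The case $f=0$ is trivial. Otherwise, scale $f$ so that $\max_{\mathcal B}|f|=|f(z)|=1$ for some $z\in\mathcal B$. Let $a=\eta/(2M)$ and $t_l=a(1+\cos(l\pi/m))/2$ for $0\le l\le m$.

Lagrange interpolation gives coefficients $\alpha_l$ such that $\varphi(1)=\sum_l\alpha_l\varphi(t_l)$ whenever $\deg\varphi\le m$. Since $1>t_0>\dots>t_m$, the sign of $\alpha_l$ is $(-1)^l$. Taking $\varphi(t)=T_m(2t/a-1)$, where $T_m$ is the Chebyshev polynomial, gives
$$1\le W:=\sum_l|\alpha_l|=T_m(2/a-1)\le\tfrac12(8M/\eta)^m.$$
Now let
$$g(x)=\frac1W\sum_l|\alpha_l|\,f\big(x+t_l(z-x)\big).$$
This polynomial has degree at most $m$, and $|g|\le1$ on $\mathcal B$ by convexity. If $x\in\mathcal B$ and $\operatorname{dist}(x,S_{-y}(f))>\eta$, all the values of $f$ in this sum have sign $y$. Interpolation along the segment from $x$ to $z$ then gives $yg(x)\ge|f(z)|/W=1/W$. Hence
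$$D_m\ge\frac{1-R_\eta(f)}{W}-R_\eta(f)\ge2\Big(\frac{\eta}{8M}\Big)^m-2R_\eta(f).\qquad∎$$

The bound depends neither on the dimension nor on the coefficients of $f$. It controls the robust risk, whereas the earlier quadratic bound controls $\rho_{\rm adv}$.

### 6.2 Illustration on the running example

Take $m=2$, $d\le n\le d^2$, and labels fixed in advance. At zero risk, the bound of Fawzi et al. is $2\sqrt{K\|\Sigma\|_*}$, where $\Sigma=\frac1n\sum_iy_ix_ix_i^T$ and $\|\cdot\|_*$ is the nuclear norm. We have $\mathbb E\|\Sigma\|_F^2=(1-1/d)/n$, and standard covariance estimates give $\mathbb E\|\Sigma\|_{\rm op}^2\le C/(nd)$ (Vershynin, 2018). Since
$$\|\Sigma\|_F^2\le\|\Sigma\|_*\|\Sigma\|_{\rm op}\qquad\text{and}\qquad\|\Sigma\|_*\le\sqrt d\,\|\Sigma\|_F,$$
the root mean square of $\|\Sigma\|_*$ is of order $\sqrt{d/n}$. Their bound is thus of order $\sqrt K\,(d/n)^{1/4}$. For the less robust class, Corollary 6.1 gives $C\sqrt{(d/n)\ln d}$, which doubles the exponent and removes $K$.

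## 7 Discussion and perspectives

On high-dimensional random data, (3) makes precise the explanation of adversarial instability by a lack of flexibility. Up to logarithmic factors, and in the range of Theorem 5.3, robustness at radius $\eta$ costs $\eta^2nd/L$ parameters. Depth reduces this cost, and no choice of weights can reduce it further.

Several questions remain open. There is a polylogarithmic gap in (3), and we have no matching construction for $L>\sqrt n$. Our deep construction uses weights exponentially large in $L$, so it does not show that depth helps for the Lipschitz constant, or for networks found by gradient descent. Finally, the proof of Lemma 5.1 relies on piecewise linearity. Verifying (B) for smooth activations would extend the upper bound to them through Lemma 4.1.

## References

- Bartlett, P., Harvey, N., Liaw, C., Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
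- Basu, S., Pollack, R., Roy, M.-F. (2005). On the Betti numbers of sign conditions. *Proc. AMS* 133.
- Basu, S., Pollack, R., Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*. Springer.
- von Berg, J., Fono, A., Datres, M., Maskey, S., Kutyniok, G. (2026). The price of robustness: stable classifiers need overparameterization. arXiv:2603.02806.
- Braverman, M., Kol, G., Moran, S., Saxena, R. (2021). Near optimal distributed learning of halfspaces for two parties. *COLT*.
- Bubeck, S., Li, Y., Nagaraj, D. (2021). A law of robustness for two-layers neural networks. *COLT*.
- Bubeck, S., Sellke, M. (2021). A universal law of robustness via isoperimetry. arXiv:2105.12806.
- Fawzi, A., Fawzi, H., Fawzi, O. (2018). Adversarial vulnerability for any classifier. arXiv:1802.08686.
- Fawzi, A., Fawzi, O., Frossard, P. (2015). Analysis of classifiers' robustness to adversarial perturbations. arXiv:1502.02590.
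- Gao, R., et al. (2019). Convergence of adversarial training in overparametrized neural networks. *NeurIPS*.
- Gilmer, J., et al. (2018). Adversarial spheres. arXiv:1801.02774.
- Kane, D., Lovett, S., Moran, S. (2019). Near-optimal linear decision trees for k-SUM and related problems. *J. ACM* 66. arXiv:1705.01720.
- Kane, D., Lovett, S., Moran, S., Zhang, J. (2017). Active classification with comparison queries. arXiv:1704.03564.
- Kim, Y., Moon, C., Yun, C. (2025). The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. arXiv:2510.24643.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Montasser, O. (2026). Agnostic online learning with reliable abstention. arXiv:2611.37947.
- Shmalo, Y. (2026). A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778.
- Szegedy, C., et al. (2014). Intriguing properties of neural networks. *ICLR*.
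- Vardi, G., Yehudai, G., Shamir, O. (2022). On the optimal memorization power of ReLU neural networks. *ICLR*.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. Proofs

### A.1 Proof of Lemma 4.1

Let $\nu$ be $\sigma$-concentrated, and let $g=\operatorname{dist}(\cdot,A)$ satisfy $\nu(g\le\sigma)\ge1/8$. Concentration gives $\mathbb Eg\le\sigma(1+\sqrt{2\ln16})$, so $(\mathbb Eg)^2\le12\sigma^2$. It also gives
$$\mathbb E\,e^{(g-\mathbb Eg)^2/(4\sigma^2)}\le1+\int_1^\infty2t^{-2}\,dt=3.$$
Since $g^2\le2(\mathbb Eg)^2+2(g-\mathbb Eg)^2$, we obtain
$$\mathbb E\,e^{g^2/(8\sigma^2)}\le3e^3\le e^5.\tag{4}$$

For each pair in (B), fix signs $s_1,\dots,s_k$ as in its second condition. By (4), independence and Markov's inequality,
$$\sum_{i=1}^n\operatorname{dist}\big(x_i,A_{s_{j(i)}}\big)^2\le8\sigma^2(6n+H)=nr^2\tag{5}$$
except with probability at most $e^{-n-H}$. So (5) holds for all pairs with probability at least $1-e^{-n}$.

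Given $f$ and the labels, take a pair for $f$ and let $J=\{i:y_i=-s_{j(i)}\}$. For $i\in J$ we have $A_{s_{j(i)}}\subseteq S_{-y_i}(f)$, so $\Delta_i(f)^2$ is at most the $i$-th term of (5). In each cluster, $J$ contains all the points with one of the two labels. Summing the sizes of the minorities gives $|J|\ge(1-D)n/2$. For $k=1$, the set $J$ is a class. ∎

### A.2 Proof of Lemma 5.1

We record the signs and the relative order of the values of each unit on a long random list of inputs. We show that this record determines the sign of the network on most of $G$, and that there are few possible records. Signs take values in $\{-1,0,1\}$.

**Inference from comparisons.** Let $a_1,\dots,a_T\in\{-B,\dots,B\}^N$ and $\Phi\in\mathbb R^N$. Call an index $i$ *inferred* if the following holds. Whenever $\Phi'\in\mathbb R^N$ gives the same signs as $\Phi$ to all the linear forms $\langle a_j,\cdot\rangle$ and $\langle a_j-a_l,\cdot\rangle$ with $j,l\ne i$, it also gives the same sign to $\langle a_i,\cdot\rangle$.

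The next lemma, and its use on a random sample, are due to Kane et al. (2017) and Kane, Lovett and Moran (2019). We include the proof.

**Lemma A.1.** *At most $\kappa=CN\ln(2NB)$ indices are not inferred.*

*Proof.* Consider only the indices that are not inferred. Those with $\langle a_i,\Phi\rangle=0$ have linearly independent vectors, since a vector in the span of the others would be inferred. There are thus at most $N$ of them.

List the vectors with positive value as $v_0,\dots,v_t$, in nondecreasing order of $\langle v_j,\Phi\rangle$, and let $\delta_j=v_j-v_{j-1}$. The $2^t$ subset sums of $\delta_1,\dots,\delta_t$ take at most $(4Bt+1)^N$ values. If two of them coincide, then for some $l\ge1$ we have $\delta_l=\sum_{j<l}\gamma_j\delta_j$ with $\gamma_j\in\{-1,0,1\}$. Therefore
$$v_l=v_0+\sum_{1\le j<l}(1+\gamma_j)\delta_j.$$
The coefficients are nonnegative, so the signs and comparisons of $v_0,\dots,v_{l-1}$ force $\langle v_l,\Phi'\rangle>0$. This contradicts the fact that $v_l$ is not inferred. Hence $2^t\le(4Bt+1)^N$, which gives $t\le CN\ln(2NB)$. The negative values are symmetric. ∎

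**Networks as sums over paths.** Fix a wiring, with parameter vector $\theta\in\mathbb R^p$ (add unused coordinates if necessary). There are at most $p$ units, so we may assume $L\le p$. Let $z_u(x;\theta)$ be the value of unit $u$ before the ReLU is applied, and let $f_\theta$ be the output. Substituting $(z_v)_+=\mathbf 1[z_v>0]\,z_v$ repeatedly gives
$$z_u(x;\theta)=\langle a_u(x;\theta),\Phi_u(\theta)\rangle.\tag{6}$$
The coordinates are indexed by the paths that lead to $u$ from an input coordinate or from a bias. There are at most $N=(p+1)^L$ such paths.

The entry of $\Phi_u(\theta)$ is the product of the parameters on the path, a monomial of degree at most $L$. The entry of $a_u(x;\theta)$ is the starting input coordinate (or $1$, for a bias), multiplied by the indicators $\mathbf 1[z_v(x;\theta)>0]$ of the units $v\ne u$ on the path. For $x\in G$, the vector $a_u(x;\theta)$ therefore has entries in $\{-B,\dots,B\}$. It depends on $\theta$ only through the signs, at $x$, of the units in earlier layers.

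**Counting records.** The *record* of $\theta$ on a list $X=(x^1,\dots,x^T)$ consists of the signs of
$$z_u(x^i;\theta)\qquad\text{and}\qquad z_u(x^i;\theta)-z_u(x^j;\theta)$$
for all $u,i,j$. Let $\Pi(T)$ be the largest number of different records on a list of length $T$.

The layerwise count of Bartlett et al. (2019) gives $\ln\Pi(T)\le CpL\ln(2pT)$. Our lists will have length exponential in $L$, so this would lose a factor $L$. We avoid the loss by applying that count to only $2p$ points at a time, using a maximality argument from real algebraic geometry (Basu, Pollack and Roy, 2006, Chapter 13). We need the following result.

**Theorem A.2** (Basu, Pollack and Roy, 2005). *Partition $\mathbb R^p$ according to the signs of $Q\ge1$ polynomials of degree at most $m$, where $m\ge1$. The total number of connected components of the parts is at most*
$$\sum_{j=0}^p\binom Qj4^j\,m(2m-1)^{p-1}\le(10Qm)^p.$$

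**Lemma A.3.** *We have $\ln\Pi(T)\le Cp\,(L\ln(2p)+\ln T)$.*

*Proof.* The record is the sign vector of at most $pT^2$ locally Lipschitz functions of $\theta$. Choose one representative $\theta$ for each record. Let $\delta>0$ be smaller than every nonzero absolute value of these functions at the representatives. Replace each function $F$ by the two functions $F-\delta'$ and $F+\delta''$, where all the shifts are drawn independently and uniformly from $(0,\delta)$. This gives functions $F_1,\dots,F_Q$, with $Q\le2pT^2$. Their sign vectors at the representatives are distinct and have no zero entry.

The image of a locally Lipschitz map $\mathbb R^p\to\mathbb R^{p+1}$ has measure zero. We can therefore fix the shifts so that no $p+1$ of the $F_t$ have a common zero.

For $I\subseteq\{1,\dots,Q\}$, let $Z_I$ be the common zero set of the $F_t$ with $t\in I$, where $Z_\emptyset=\mathbb R^p$. Let $\omega$ be the sign vector of a representative, and let
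$$V=\{\theta:\omega_tF_t(\theta)\ge0\text{ for all }t\}.$$
Choose $I$ maximal such that $V\cap Z_I\ne\emptyset$. Then $|I|\le p$. By maximality, $\omega_tF_t>0$ on $V\cap Z_I$ for all $t\notin I$. So $V\cap Z_I$ is both open and closed in $Z_I$, and it contains a connected component $\Gamma$ of $Z_I$. The triple $(I,\omega|_I,\Gamma)$ determines $\omega$. The number of records is thus at most
$$(Q+1)^p\,2^p\max_{|I|\le p}\#\{\text{components of }Z_I\}.\tag{7}$$

Fix $I$ with $|I|\le p$. The functions it indexes involve at most $2p$ points of $X$. Partition $\mathbb R^p$ according to the signs of all units at these points, which are at most $2p^2$ signs. Once the signs in earlier layers are fixed, (6) expresses the values in the next layer as fixed polynomials of degree at most $L\le p$. By Theorem A.2, each layer multiplies the number of parts by at most $(30p^3)^p$.

By induction on the layers, each final part is exactly the set where its at most $2p^2$ polynomials have the prescribed signs. Its intersection with $Z_I$ is given by at most $p$ further polynomial equations of degree at most $p$, so it has at most $(30p^3)^p$ components. Hence $Z_I$ has at most $(30p^3)^{p(L+1)}$ components, and (7) gives the result. ∎

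**Proof of Lemma 5.1.** Fix a wiring. For a list $X$ of points of $G$, write $\theta'\sim_X\theta$ if the two records on $X$ are equal, and define
$$A_X(\theta)=\{x\in G:\ f_{\theta'}(x)\ge0\text{ for all }\theta'\sim_X\theta\}.$$
Then $A_X(\theta)\subseteq S_+(f_\theta)$, and a list of length $T$ gives at most $\Pi(T)$ such sets.

Fix $\theta$, and draw $x^1,\dots,x^{T+1}$ independently from $\lambda$. Let $X$ consist of the first $T$ points. For each unit $u$, apply Lemma A.1 to the vectors $a_u(x^i;\theta)$, $i\le T+1$, and to $\Phi_u(\theta)$. By symmetry, the index $T+1$ fails to be inferred with probability at most $\kappa/(T+1)$. So it is inferred for all units, except with probability at most $p\kappa/(T+1)$.

Suppose it is, and let $\theta'\sim_X\theta$. We show by induction on the layers that each unit $u$ has the same sign at $x^{T+1}$ under $\theta$ and $\theta'$. We have $a_u(x^i;\theta')=a_u(x^i;\theta)$ for $i\le T$ because the records agree, and for $i=T+1$ by the induction hypothesis. By (6), equality of the records then says that $\Phi_u(\theta')$ and $\Phi_u(\theta)$ agree on all signs and comparisons of the first $T$ vectors. Since $T+1$ is inferred, they agree on the sign of the last vector. This completes the induction.

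Applying this to the output unit gives
$$\mathbb E_X\,\lambda\big(S_+(f_\theta)\setminus A_X(\theta)\big)\le\frac{p\kappa}{T+1}.$$
Take $T=\lceil2p\kappa/\varepsilon\rceil$, and call $X$ *good for $\theta$* if this measure is at most $\varepsilon$. By Markov's inequality, a random list is good for $\theta$ with probability at least $1/2$.

Whether a given list is good for $\theta$ depends only on the record of $\theta$ on all of $G$. By a union bound over these records, there exist $t=\lfloor\log_2\Pi(|G|)\rfloor+1$ lists such that every $\theta$ has a good list among them. The sets $A_X(\theta)$ from these lists have the required property for this wiring, and there are at most $t\,\Pi(T)$ of them.

Since $N=(p+1)^L$ and $|G|=(2B+1)^d$, Lemmas A.1 and A.3 give
$$\ln T\le C\big(L\ln(2p)+\ln(1/\varepsilon)+\ln\ln(3B)\big),\qquad\ln t\le C\big(\ln(2pd)+\ln\ln(3B)\big).$$
Finally, a wiring is specified by the layers of at most $p$ units and the endpoints of at most $p$ connections, so there are at most $(2pd)^{Cp}$ wirings. Taking the union over wirings and bounding $\Pi(T)$ by Lemma A.3 completes the proof. ∎

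### A.3 Proof of Theorem 5.3

We use the functions
$$\psi(t)=t_+-(t-1)_+,\qquad h(t)=(t+1)_+-2t_++(t-1)_+.$$
Both take values in $[0,1]$. On integers, $\psi(t)=\mathbf 1[t\ge1]$ and $h(t)=\mathbf 1[t=0]$.

Let $\gamma=1/(1024\,b\sqrt d)$. The *key* of a block of $b$ coordinates $\zeta\in\mathbb R^b$ is
$$v(\zeta)=\sum_{l=1}^b2^{l-1}\psi(\zeta_l/\gamma).$$
If all $|\zeta_l|\ge\gamma$, the key is the integer with binary digits $\mathbf 1[\zeta_l>0]$. We call this integer the *sign code* of $\zeta$. The next lemma is a variant of the construction of Vardi, Yehudai and Shamir (2022).

**Lemma A.4.** *Let $P$ be a set of at most $n$ integers in $[0,2^b)$, and let $3\le L\le\sqrt n$. There is a network $\mathbb R^b\to[0,1]$, with at most $L$ layers and $Cnb^2/L$ parameters, that outputs $\mathbf 1[v(\zeta)\in P]$ whenever $v(\zeta)$ is an integer.*

*Proof.* We may assume that $P$ is nonempty. Let $C_0$ be a large constant. If $L\le C_0b$, use $\sum_{v'\in P}h(v-v')$, which takes values in $[0,1]$ and needs three layers and $O(nb)$ parameters.

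Otherwise, let $t=\lfloor L/(C_0b)\rfloor$. Split $P$ into groups of $t$ consecutive elements, padding the last group by repetition. Let $v_g$ be the smallest element of group $g$. Let $w_g<2^{tb}$ be the integer obtained by concatenating the $b$-digit binary expansions of its elements. With $O(b+n/t)$ parameters and $O(1)$ layers, compute $v$ and
$$w=w_1+\sum_{g\ge2}(w_g-w_{g-1})\,\psi(v-v_g+1).$$
For integer $v$, the number $w$ encodes one of the groups, and this group contains $v$ exactly when $v\in P$.

Start with two registers $a=o=0$. For $e=tb-1,\dots,0$, perform
$$\beta=\psi(w-2^e+1),\qquad w\leftarrow w-2^e\beta,\qquad a\leftarrow2a+\beta.$$
After every $b$ steps, $a$ holds one element of the group. At that point, set $o\leftarrow o+h(a-v)$ and reset $a$ to $0$. At the end, output $\psi(o)$, which lies in $[0,1]$ for every input.

For integer $v$, all registers are nonnegative, so ReLU units store them unchanged, and the output is $\mathbf 1[v\in P]$. Each step uses $O(1)$ layers and parameters. The depth is $O(tb)$, which is at most $L$ when $C_0$ is large. The number of parameters is $O(n/t+tb)=O(nb/L)$, because $L^2\le n$. ∎

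We now prove the theorem. For a large constant $C_1$, take
$$q=\min\Big(\Big\lfloor\frac db\Big\rfloor,\Big\lfloor\frac{pL}{C_1nb^2}\Big\rfloor\Big)$$
disjoint blocks of $b$ coordinates. The assumptions give $q\ge b$.

Write $x_i=g_i/\|g_i\|_2$, with $g_i$ standard Gaussian. Call a block *bad for $i$* if one of its coordinates in $g_i$ has absolute value less than $1/(256b)$. For each $i$, the blocks are bad independently, each with probability at most $1/256$. We exclude three events.

- Two datapoints have the same sign code in some block. This has probability at most $qn^22^{-b}$.
- Some $\|g_i\|_2$ exceeds $2\sqrt d$. This has probability at most $ne^{-d/2}\le n2^{-b}$.
- Some $i$ has at least $q/4$ bad blocks. This has probability at most $n2^q\,256^{-q/4}\le n2^{-b}$.

Since $2^b\ge(nd)^3$, the total probability is at most $1/n$. Outside these events, each $x_i$ has at least $3q/4$ blocks in which all coordinates have absolute value at least $2\gamma$.

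For each block, apply Lemma A.4 to the set of sign codes of the points of class $+1$. Let $f$ be the sum of the $q$ outputs, minus $q/2$. Merging the output units shows that $f\in\mathcal F_{p,L}$.

Let $\|\xi\|_2\le\gamma\sqrt{q/8}$. At most $q/8$ blocks contain a coordinate with $|\xi_l|>\gamma$. So in at least $5q/8$ blocks, the key of $x_i+\xi$ is the sign code of $x_i$, and the output is $\mathbf 1[y_i=1]$. The other outputs lie in $[0,1]$, and hence $y_if(x_i+\xi)\ge q/8>0$. We conclude that
$$\rho_{\min}(f)\ge\gamma\sqrt{q/8}\ge\frac c{b^2}\min\Big(1,\sqrt{\frac{pL}{nd}}\Big).\qquad∎$$

### A.4 Proof of Corollary 5.4

We round to points of the sphere. Let $E$ be the set of points
$$\frac{\big(2d\,w,\ \pm(d^2-\|w\|_2^2)\big)}{d^2+\|w\|_2^2},\qquad w\in\mathbb Z^{d-1},\quad\|w\|_2\le d.$$
Inverse stereographic projection is 2-Lipschitz and maps the unit ball of $\mathbb R^{d-1}$ onto a hemisphere. Every point of the sphere is therefore within $2/\sqrt d=\sigma$ of $E$. The points of $E$ have common denominator $B=(2d^2)!$, and $\ln\ln(3B)\le C\ln d$.

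Let $\lambda$ be the law of the point of $E$ nearest to a uniform point of the sphere. Apply Lemma 5.1, after rescaling, with $\varepsilon=1/4$. Intersect the resulting sets with $E$, and keep those with $\lambda(A)\ge1/4$. By (4) and the union bound of Appendix A.1, with probability at least $1-e^{-n}$ all of them satisfy $\sum_i\operatorname{dist}(x_i,A)^2\le nr^2$.

Given $f$, let $t$ be a median of $f$ under $\lambda$. Both $f-t$ and $t-f$ belong to $\mathcal F_{p,L}$. So among the sets we kept, there are $A_+$ and $A_-$ with $f\ge t$ on $A_+$ and $f\le t$ on $A_-$. It follows that
$$|f(x_i)-t|\le\operatorname{Lip}(f)\max\big(\operatorname{dist}(x_i,A_+),\operatorname{dist}(x_i,A_-)\big).$$
Squaring and summing gives the result. ∎

## Appendix B. Running example: the network $f_{\rm pocket}$

Let $\gamma>0$ now be the smallest absolute value of a coordinate of a datapoint. With $\psi$ and $h$ as in Appendix A.3, define for $\zeta\in\mathbb R^d$
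$$\beta_l=\psi(\zeta_l/\gamma),\qquad v(\zeta)=\sum_{l=1}^d2^{l-1}\beta_l,\qquad e(\zeta)=\sum_{l=1}^d2^{l-1}\min(\beta_l,1-\beta_l).$$
Let $P=\{v(x_i):y_i=-1\}$, and
$$f_{\rm pocket}(\zeta)=\frac12+e(\zeta)-\sum_{v'\in P}h\big(v(\zeta)-v'\big).$$
Since $\min(\psi(t),1-\psi(t))=t_+-2(t-\frac12)_++(t-1)_+$, this network has four layers and $O(n+d)$ parameters.

At a point of class $-1$, the output is $-1/2$. Replacing the coordinate of smallest absolute value by $\gamma/2$ makes $e\ge1/2$, and hence makes the output nonnegative. This perturbation has norm at most $2/\sqrt d$, so $\rho_-(f_{\rm pocket})\le2/\sqrt d$.

Let $\bar v(\zeta)$ be the integer with digits $\mathbf 1[\zeta_l>\gamma/2]$, so that $|v-\bar v|\le e$. The function $\sum_{v'\in P}h(\cdot-v')$ is 1-Lipschitz and vanishes at the integers outside $P$. Therefore $f_{\rm pocket}(\zeta)\le0$ implies that $\bar v(\zeta)=v(x_j)$ for some $x_j$ of class $-1$.

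Take such a $\zeta$, and a point $x_i$ of class $+1$. In each coordinate $l$ where $x_i$ and $x_j$ have different signs, $|\zeta_l-x_{il}|\ge|x_{il}|/2$. Hence
$$\|\zeta-x_i\|_2\ge\tfrac12\operatorname{dist}(x_i,O_j),$$
where $O_j$ is the orthant containing $x_j$. On the sphere, the distance to a fixed orthant is 1-Lipschitz and has mean square $1/2$. By concentration, it is at least $1/2$ except with probability at most $2e^{-cd}$. Since $d\ge C\ln n$, this holds for all pairs $i\ne j$ with high probability. Every point of class $+1$ is then correctly classified and at distance at least $1/4$ from the boundary, as claimed in Section 3.
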